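# A Sharp Penalty Threshold for Feasibility in Distributed Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how often the iterates of the Relaxation and Successive Distributed Decomposition method (RSDD) satisfy the coupling constraints exactly. The method converges as soon as its penalty $M$ exceeds the largest optimal multiplier $\bar\mu$. We show that feasibility has a different threshold. With $N$ agents and $S$ coupling constraints, the worst-case fraction of infeasible iterations is exactly $\min\{1,(N-1)S\bar\mu/M\}$, and for $M<(N-1)S\bar\mu$ every iterate can be infeasible. With one constraint, a sandpile argument gives failures that hold for all initializations and survive perturbations of the data. We also prove that a polynomially increasing penalty gives exact feasibility on a set of iterations of density one, with no knowledge of $\bar\mu$.

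## 1. Introduction

Many network problems require agents with private costs to share limited resources, such as power or bandwidth. An algorithm for such a problem is stopped after finitely many iterations, and its output can be applied only if it respects the limits. It therefore matters whether feasibility is reached along the way or only asymptotically.

Notarnicola and Notarstefano (2017) propose RSDD, in which each agent may exceed its share of the resources by a slack $\rho_i$, at a unit price $M$. They state convergence in cost for $M>\|\mu^\star\|_\infty$, with $\mu^\star$ an optimal multiplier. In their simulation the slacks are zero after a short transient. Notarnicola and Notarstefano (2020) prove that all limit points are optimal for a variant with scalar slacks, and Camisa et al. (2021) extend this result to random graphs. These guarantees are asymptotic.

Exact feasibility has been obtained by changing the problem or the method. Camisa et al. (2022) reach it in finite time by tightening the constraints. Wu et al. (2021) and Wu et al. (2025) design other schemes with feasible iterates. Liu et al. (2024) dispense with the slacks under a local rank condition, and remark that their guarantee is lost when slacks are reintroduced. To our knowledge, it has not been determined when RSDD itself must produce a feasible point.

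Our main contribution is the answer to this question: a penalty above $(N-1)S\bar\mu$ suffices, and no smaller constant does. First, we compute the exact frequency at which an agent uses its slack in single-resource problems. We use it to show that, on any graph of diameter $D$, a penalty below $D\bar\mu$ can leave all late iterates infeasible, whatever the initialization. Second, we bound the fraction of infeasible iterations for general convex problems and match the bound for all $N$, $S$ and $M$. Finally, we count the infeasible iterations under the classical device of an increasing penalty.

Several of our tools are borrowed. Larsson et al. (1998) show that averaged subgradients satisfy the optimality conditions in the limit, and Bolte et al. (2020) relate this to the time spent in each region of a polyhedral function. We combine this principle with a vertex count of Shapley–Folkman type (see, e.g., Vujanic et al., 2016). The negative results adapt the burning argument of Dhar (1990) for sandpiles and the proof of the Denjoy–Koksma inequality (Herman, 1979).

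Section 2 recalls the algorithm and its basic properties. Section 3 examines the natural guess that the slacks vanish in finite time, which turns out to be false. Section 4 establishes the threshold, and Section 5 works out a small example.

## 2. Distributed Set-up and Preliminaries

### 2.1 Problem and algorithm

We study the problem

$$
\min_{x_1\in X_1,\dots,x_N\in X_N}\ f(x):=\sum_{i=1}^N f_i(x_i)\qquad\text{subj. to}\quad \sum_{i=1}^N g_i(x_i)\preceq 0, \tag{1}
$$

where $N\ge2$, $f_i:\mathbb R^{n_i}\to\mathbb R$ and $g_i:\mathbb R^{n_i}\to\mathbb R^S$.

**Assumption 2.1.** The $f_i$ and the components of the $g_i$ are convex. The $X_i$ are nonempty, compact and convex. Some $\bar x\in X_1\times\dots\times X_N$ satisfies $\sum_i g_i(\bar x_i)\prec0$. □

Let $f^\star$ be the optimal cost and $q_i(\mu):=\min_{x_i\in X_i}(f_i(x_i)+\mu^\top g_i(x_i))$. By Slater's condition, $\sum_iq_i$ has maximum $f^\star$ over $\mu\succeq0$, and its set of maximizers $\mathcal M^\star$ is nonempty and compact. We set

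$$\bar\mu:=\max_{\mu\in\mathcal M^\star}\|\mu\|_\infty .$$

The agents are the nodes of a connected undirected graph $\mathcal G$, with neighbor sets $\mathcal N_i$. At iteration $t\ge0$ of RSDD, agent $i$ holds an allocation $y_i(t)\in\mathbb R^S$. It computes a primal-dual optimal pair $((x_i(t),\rho_i(t)),\mu_i(t))$ of

$$
\min_{x_i\in X_i,\ \rho_i\succeq0}\ f_i(x_i)+M\mathbf 1^\top\rho_i\qquad\text{subj. to}\quad g_i(x_i)\preceq y_i(t)+\rho_i , \tag{2}
$$

and then updates

$$
y_i(t+1)=y_i(t)+\alpha(t)\sum_{j\in\mathcal N_i}\big(\mu_i(t)-\mu_j(t)\big). \tag{3}
$$

The initialization is any point of $Y:=\{y:\sum_iy_i=0\}$, and $y(t)$ remains in $Y$. Up to a shift of the time index, this is the algorithm of Notarnicola and Notarstefano (2017), with $y_i=\sum_{j\in\mathcal N_i}(\lambda_{ji}-\lambda_{ij})$ and $\alpha=2\gamma$ in their notation.

**Assumption 2.2.** The step-size is $\alpha(t)=\alpha_0(t+1)^{-a}$, with $\alpha_0>0$ and $1/2<a\le1$. □

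Both assumptions hold throughout the paper. The quantity we study is the *infeasibility frequency*

$$
\nu:=\limsup_{T\to\infty}\frac1T\,\#\{t<T:\ x(t)\text{ is infeasible for (1)}\}.
$$

### 2.2 Preliminaries on Allocations and Multipliers

Problem (2) is strictly feasible, so its optimal cost at allocation $y_i$ is

$$p_i(y_i)=\max_{\mu\in[0,M]^S}\big(q_i(\mu)-\mu^\top y_i\big).$$

Its optimal multipliers form the set $K_i(y_i)$ of maximizers. This set is compact and convex, and $K_i$ has closed graph. In any primal-dual optimal pair, $x_i$ minimizes $f_i+\mu_i^\top g_i$ over $X_i$, and for each component $s$,

$$
\rho_{is}>0\ \Rightarrow\ \mu_{is}=M,\qquad\quad \mu_{is}>0\ \Rightarrow\ g_{is}(x_i)=y_{is}+\rho_{is}. \tag{4}
$$

Adding the local constraints gives

$$
\sum_ig_i(x_i(t))\preceq\sum_i\rho_i(t), \tag{5}
$$

with equality if all the $\mu_{is}(t)$ are positive. We say that agent $i$ *fires* at time $t$ if $\rho_i(t)\ne0$, and that $t$ is *quiet* if no agent fires. By (5), $x(t)$ is feasible at quiet times.

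Let $L$ be the Kronecker product of the Laplacian of $\mathcal G$ with $I_S$, and let $L^\dagger$ be its pseudoinverse. Write $J(t):=\sum_ip_i(y_i(t))$. The following facts are essentially known.

**Lemma 2.3.** *Let $M>\bar\mu$. Then:*

1. *$y(t)$ converges to some $y^\infty\in Y$, and $J(t)\to f^\star$.*
2. *With $K_i^\infty:=K_i(y_i^\infty)$, we have $\operatorname{dist}(\mu_i(t),K_i^\infty)\to0$ and $\bigcap_iK_i^\infty\subseteq\mathcal M^\star$.*
3. *$\frac1T\sum_{t<T}(\mu_i(t)-\mu_j(t))\to0$ for all $i,j$.*

*Proof.* Let $p(y):=\sum_ip_i(y_i)$. Inserting an optimal multiplier into the formula for $p_i$ gives $p\ge f^\star$ on $Y$. Equality holds at $y_i=g_i(x_i^\star)-\frac1N\sum_jg_j(x_j^\star)$ for any optimal $x^\star$.

For the inner product $u^\top L^\dagger v$ on $Y$, the vector $-L\mu(t)$ is a subgradient of $p$ at $y(t)$. Thus (3) is a subgradient method with bounded subgradients, $\sum\alpha(t)=\infty$ and $\sum\alpha(t)^2<\infty$. Such a method converges to a minimizer whenever one exists (Bertsekas et al., 2003, Section 8.2). This proves 1.

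The first claim in 2 follows from the closed graph and the compactness of $[0,M]^S$. If $m\in\bigcap_iK_i^\infty$, then $\sum_iq_i(m)=p(y^\infty)=f^\star$, which gives the second claim.

By 1, the series $\sum_t\alpha(t)L\mu(t)$ converges. Kronecker's lemma yields $\alpha(T-1)\sum_{t<T}L\mu(t)\to0$. Since $T\alpha(T-1)\ge\alpha_0$ and $\mathcal G$ is connected, 3 follows. □

## 3. Towards a Feasibility Guarantee

Since the penalty is exact, one may expect all late iterations to be quiet. We test this guess on the single-resource problem

$$
\min\ \sum_if_i(x_i)\qquad\text{subj. to}\quad 0\le x_i\le u_i,\quad\sum_i(x_i-b_i)\le0, \tag{6}
$$

where the $f_i$ are convex and continuously differentiable, $u_i>0$ and $\sum_ib_i>0$. The simulation of Notarnicola and Notarstefano (2017) has this form after an affine change of variables.

### 3.1 A First Frequency Computation

Let $z_i(t):=y_i(t)+b_i$ be the budget of agent $i$. Let $c_i:=-f_i'(0)$ be the price above which it demands nothing.

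**Assumption 3.1.** Problem (6) has a unique optimal multiplier $\mu^\star$, and $0<\mu^\star<M$. For all $i$, $c_i>0$ and $-f_i'(u_i)<M$. When (2) has several optimal multipliers, the agent uses the smallest. □

**Remark 3.2.** For linear costs, the last convention is irrelevant for almost every initialization. Indeed, unless $z_i\in\{0,u_i\}$, the multiplier is unique and lies in $\{0,c_i,M\}$. The initializations that lead to a tie therefore lie in countably many hyperplanes of $Y$. □

**Proposition 3.3.** *Under Assumption 3.1, $z(t)$ converges to an optimal solution $x^\star$ of (6). If $x_i^\star>0$, agent $i$ fires finitely often. If $x_i^\star=0$, then $c_i\le\mu^\star$ and*

$$
\lim_{T\to\infty}\frac1T\#\{t<T:\rho_i(t)>0\}=\frac{\mu^\star-c_i}{M-c_i}. \tag{7}
$$

*Proof.* By Lemma 2.3, the time average of each $\mu_i(t)$ tends to $\mu^\star$, and $\mu^\star\in K_i^\infty$. Let $x^\star:=\lim z(t)$. Since $0<\mu^\star<M$, conditions (4) show that the local problem with budget $x_i^\star$ has solution $(x_i^\star,0)$. Hence $x_i^\star$ minimizes $f_i(x_i)+\mu^\star x_i$ on $[0,u_i]$. As $\sum_ix_i^\star=\sum_ib_i$, the point $x^\star$ is optimal.

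Suppose $x_i^\star>0$. Then either $f_i'(x_i^\star)=-\mu^\star$ or $x_i^\star=u_i$. In both cases $z_i(t)>0$ and $f_i'(z_i(t))>-M$ for large $t$. If agent $i$ fired at such a time, then $x_i(t)>z_i(t)>0$ would minimize $f_i(x_i)+Mx_i$. This would force $f_i'(x_i(t))\le-M$, contradicting the monotonicity of $f_i'$.

Suppose $x_i^\star=0$, so that $c_i\le\mu^\star<M$. A firing forces $\mu_i=M$, hence $x_i=0$ and $\rho_i=-z_i$. Conversely, a negative budget requires a slack. Thus agent $i$ fires exactly when $z_i(t)<0$. For small $z_i>0$ the multiplier is $-f_i'(z_i)$, and for $z_i=0$ the smallest multiplier is $c_i$. Denoting by $\sigma_i(t)$ the indicator of firing, we obtain

$$
\mu_i(t)=c_i+(M-c_i)\sigma_i(t)+o(1). \tag{8}
$$

Averaging over time gives (7). □

An agent with $c_i<\mu^\star$ therefore fires forever, however large $M$ is. Its frequency does not depend on the graph, the step-size or the initialization.

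### 3.2 Persistent Infeasibility

A weaker guess is that feasible iterates at least recur. However, an agent that fires takes budget from its neighbors, which may then fire in turn, as in the parallel chip-firing game of Bitar and Goles (1992). These cascades can overlap forever. Following Dhar (1990), we prove this by ordering the agents by their last firing times.

**Proposition 3.4.** *Let Assumption 3.1 hold. Let $r$ be an agent such that $\sum_ib_i<u_r$ and $c_i<\mu^\star$ for all $i\ne r$, and let $D$ be the largest distance of a node from $r$. Define*

$$
d_r:=M-\mu^\star,\qquad d_i:=M-c_i,\qquad\beta_i:=\sum_{j\in\mathcal N_i}(d_i-d_j)\qquad(i\ne r).
$$

*Suppose that*

$$
\beta_i>0\ \text{ for all } i\ne r,\qquad\quad d_r<(D-1)\beta_i\ \text{ for all } i\in\mathcal N_r. \tag{9}
$$

*Then, for every initialization, only finitely many iterates are feasible.*

*Proof.* Here $x_i^\star=0$ for $i\neq r$, and $0<x_r^\star<u_r$. So agent $r$ eventually stops firing, and $\mu_r(t)\to\mu^\star$. By (8), all multipliers are eventually positive. By the equality case of (5), a late iterate is then feasible only if its time is quiet. From (3) and (8), for $i\ne r$,

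$$
z_i(t+1)-z_i(t)=\alpha(t)\Big(-\beta_i+|\mathcal N_i|d_i\sigma_i(t)-\sum_{j\in\mathcal N_i\setminus\{r\}}d_j\sigma_j(t)+o(1)\Big). \tag{10}
$$

Assume that there are infinitely many quiet times $T$. For $i\ne r$, let $t_i=T-\ell_i$ be the last firing time of $i$ before $T$, so that $\ell_i\ge1$. By (7), $t_i\to\infty$ as $T\to\infty$. Since $z_i(t_i)<0\le z_i(T)$, summing (10) gives, for large $T$,

$$
\frac{\beta_i}2\sum_{t=t_i}^{T-1}\alpha(t)\le|\mathcal N_i|\,d_i\,\alpha(t_i).
$$

As $\alpha(t+k)/\alpha(t)\to1$ for each fixed $k$, the $\ell_i$ are bounded. We pass to a sequence of quiet times along which they are constant.

Call $i\neq r$ a *source* if $\ell_j\le\ell_i$ for all $j\in\mathcal N_i\setminus\{r\}$. Each of these neighbors then fires at least once in $[t_i,T)$. Sum (10) over this interval, divide by $\alpha(t_i)$ and let $T\to\infty$. For a source this gives

$$
0\le-\ell_i\beta_i+|\mathcal N_i|d_i-\sum_{j\in\mathcal N_i\setminus\{r\}}d_j
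=-(\ell_i-1)\beta_i+\begin{cases}d_r,&i\in\mathcal N_r,\\0,&i\notin\mathcal N_r.\end{cases}
$$

If $i\notin\mathcal N_r$, this forces $\ell_i=1$, so that $i$ and all its neighbors fire at time $T-1$. Their multipliers then all equal $M$, and (3) gives $z_i(T)=z_i(T-1)<0$, a contradiction. Hence every source lies in $\mathcal N_r$ and, by (9), satisfies $\ell_i<D$.

Now start at a node at distance $D$ from $r$. As long as possible, move to a neighbor other than $r$ with a strictly larger $\ell$. The walk ends at a source $i$, hence in $\mathcal N_r$, after at least $D-1$ moves. Thus $\ell_i\ge D$, a contradiction. □

**Corollary 3.5.** *Let $\mathcal G$ be any connected graph of diameter $D$, and let $0<\mu^\star<M<D\mu^\star$. There is a linear program (6) with optimal multiplier $\mu^\star$ to which Proposition 3.4 applies. The proposition still applies after small perturbations of the $b_i$ and $u_i$, and $C^1$-small perturbations of the $f_i$ that keep them convex.*

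*Proof.* Let $r$ be an endpoint of a diameter. Let $h$ solve $h_r=0$ and $\sum_{j\in\mathcal N_i}(h_i-h_j)=1$ for $i\ne r$. This system is solvable because $\mathcal G$ is connected. Take $u_i=2$, $b_i=1/N$ and $f_i(x_i)=-c_ix_i$, with $c_r=\mu^\star$ and $c_i=\delta-\delta^2h_i$ for $i\neq r$.

For small $\delta>0$ we have $0<c_i<\mu^\star$ for $i\ne r$. Moreover, $\beta_i=\mu^\star-\delta+\delta^2$ on $\mathcal N_r$, and $\beta_i=\delta^2$ elsewhere. So (9) holds for small $\delta$. All the conditions are strict inequalities. They persist under perturbation, since the optimal multiplier remains $-f_r'(\sum_ib_i)$. □

## 4. The Penalty Threshold for Feasibility

We return to the general problem (1), with arbitrary choices among the local solutions. We bound $\nu$ from above, construct matching instances, and then state the resulting threshold.

### 4.1 Counting Approach

**Lemma 4.1.** *If $M>S\bar\mu$, then*

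$$
\limsup_{T\to\infty}\frac1T\sum_{i=1}^N\#\{t<T:\rho_i(t)\ne0\}\le\frac{(N-1)S\,\bar\mu}{M}.
$$

*Proof.* At time $t$, give agent $i$ the label $0$ if $\rho_i(t)=0$. Otherwise, label it with the smallest $s$ such that $\rho_{is}(t)>0$.

Take a sequence of horizons realizing the upper limit. Along a subsequence, the frequency of label $s$ at agent $i$ tends to some $\pi_{is}$. Let $P:=\{(i,s):\pi_{is}>0\}$. Along a further subsequence, for each $(i,s)\in P$, the average of $\mu_i(t)$ over the times with label $s$ tends to some $v_{is}$. By Lemma 2.3(2) and convexity, $v_{is}\in K_i^\infty$. By (4), the $s$-th entry of $v_{is}$ equals $M$ when $s\ge1$.

By Lemma 2.3(3), $\pi$ belongs to the polytope of nonnegative vectors $\omega\in\mathbb R^P$ such that

$$
\sum_s\omega_{is}=1\quad(1\le i\le N),\qquad\quad\sum_s\omega_{is}v_{is}=\sum_s\omega_{1s}v_{1s}\quad(2\le i\le N).
$$

It is therefore enough to bound the linear function $\sum_i\sum_{s\ge1}\omega_{is}$ at a vertex $\omega$. There are $N+(N-1)S$ scalar equations, so a vertex has at most that many nonzero entries.

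The common vector $m:=\sum_s\omega_{is}v_{is}$ lies in every $K_i^\infty$, hence in $\mathcal M^\star$. For $s\ge1$ this gives $M\omega_{is}\le m_s\le\bar\mu$. Thus $\sum_{s\ge1}\omega_{is}\le S\bar\mu/M<1$, so every agent has a nonzero entry with label $0$. This leaves at most $(N-1)S$ nonzero entries with $s\ge1$, each at most $\bar\mu/M$. □

### 4.2 Worst-Case Problem Derivation

To match Lemma 4.1, the firings must be staggered in time. We use copies of the scalar recursion

$$
w(t+1)=w(t)+\alpha(t)\big(\theta-\sigma(t)\big), \tag{11}
$$

where $\sigma(t)=1$ if $w(t)>0$ and $\sigma(t)=0$ otherwise. For a constant step-size this is a rotation of a circle. A diminishing step-size adds a phase drift that is in general unbounded. The next lemma rests on the fact that this drift is almost the same for all solutions.

**Lemma 4.2.** *Let $\theta\in(0,1)$ be a quadratic irrational and let $n\ge1$. There is a nonempty open set $U\subset\mathbb R^n$ with the following property. For solutions $w_1,\dots,w_n$ of (11) with $(w_1(0),\dots,w_n(0))\in U$, the set $\{t\ge0:\max_kw_k(t)>0\}$ contains every $t$ if $n\theta>1$, and has density $n\theta$ if $n\theta<1$.*

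*Proof.* For a solution of (11), put $v(t):=w(t)/\alpha(t-1)$ and $\varepsilon_t:=(1+1/t)^a-1$. The sequence $\varepsilon_t$ is decreasing, $0<\varepsilon_t\le1/t$, and

$$
v(t+1)=v(t)+\theta-\sigma(t)+\varepsilon_tv(t). \tag{12}
$$

Let $H:=(\theta-1,\theta]$ and $m:=\theta-1/2$, and take an integer $t_0>1/\min\{\theta,1-\theta\}$. Checking the two signs of $v(t)$ shows that $H$ is invariant under (12) for $t\ge t_0$. We identify $H$ with the circle $\mathbb R/\mathbb Z$ and assume that $v(t_0)\in H$.

*Step 1: short sums.* The continued fraction of $\theta$ has bounded partial quotients. Hence there is $\kappa\ge1$ such that, for each $t\ge1$, some reduced fraction $p/q$ satisfies $\sqrt t/\kappa\le q\le\sqrt t$ and $|\theta-p/q|\le q^{-2}$.

Fix $t\ge t_0$. For $0\le k<q$, let $e_k\in H$ represent $v(t)+kp/q$. By (12), the circle distance between $v(t+k)$ and $e_k$ is at most $k/q^2+k/t\le2/q$. The $e_k$ are equally spaced, so $|\sum_k(e_k-m)|\le1/2$. At most five of them are within circle distance $2/q$ of the endpoint of $H$. For these, $|v(t+k)-e_k|<1$, and for the others, $|v(t+k)-e_k|\le2/q$. Therefore

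$$\Big|\sum_{k=0}^{q-1}\big(v(t+k)-m\big)\Big|\le8.$$

*Step 2: common drift.* Let $t_0\le t\le t'\le2t$, and cut $[t,t')$ into consecutive blocks as in Step 1. There are at most $\kappa\sqrt t$ complete blocks. Fewer than $\sqrt{2t}$ terms remain, each with $|v-m|\le1/2$. So $|\sum_{k=t}^{t'-1}(v(k)-m)|\le9\kappa\sqrt t$.

Summation by parts then gives $|\sum_{k=t}^{t'-1}\varepsilon_k(v(k)-m)|\le9\kappa/\sqrt t$. Adding over dyadic intervals, we get for all $T\ge t_0$

$$
\Big|\sum_{k=t_0}^{T-1}\varepsilon_k\big(v(k)-m\big)\Big|\le\frac{31\kappa}{\sqrt{t_0}} .
$$

By (12), $v(T)$ is thus within circle distance $31\kappa/\sqrt{t_0}$ of $v(t_0)+\psi(T)$, where

$$\psi(T):=\sum_{k=t_0}^{T-1}(\theta+m\varepsilon_k)$$

is the same for all solutions.

*Step 3: staggering.* Let $\delta:=|\theta-1/n|/5$, and take $t_0$ so large that $31\kappa/\sqrt{t_0}<\delta$. For $k=1,\dots,n$, choose a nonempty open interval $I_k\subset H\setminus\{0\}$ within circle distance $\delta$ of $k/n$. If $v_k(t_0)\in I_k$, then $v_k(t)$ stays within $2\delta$ of $\psi(t)+k/n$ for all $t\ge t_0$.

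If $n\theta>1$, the arc $(2\delta,\theta-2\delta)$ is longer than $1/n$. It therefore contains some $\psi(t)+k/n$, and for this $k$ we have $v_k(t)>0$.

If $n\theta<1$, any two of the $v_k(t)$ are at circle distance at least $1/n-4\delta>\theta$, so at most one is positive. Summing (12) gives $\sum_{t<T}\sigma_k(t)=\theta T+O(\log T)$ for each $k$. The density is therefore $n\theta$.

*Step 4: initial times.* For $0\le t\le t_0$, set

$$w_k(t):=w_k(t_0)+\big(\sigma_k(t_0)-\theta\big)\sum_{j=t}^{t_0-1}\alpha(j).$$

This sequence has the sign of $w_k(t_0)$, so it solves (11). If $n\theta>1$, some $w_k$ is positive at $t_0$, and hence at all earlier times. The corresponding initial values form a translate $U$ of $\alpha(t_0-1)(I_1\times\dots\times I_n)$. □

**Lemma 4.3.** *Let $\mathcal I$ be a nonempty set of pairwise non-adjacent nodes of $\mathcal G$, and let $n:=|\mathcal I|S$. Let $0<c<\bar\mu<M$ be such that $\theta:=(\bar\mu-c)/(M-c)$ is a quadratic irrational. There is a linear program (1) with $\mathcal M^\star=\{\bar\mu\mathbf 1\}$ such that $\nu=\min\{1,n\theta\}$ on a set of initializations of positive measure in $Y$. If $n\theta>1$, these initializations produce no feasible iterate.*

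*Proof.* Let $g_i(x_i)=x_i\in\mathbb R^S$ for all $i$. With $R>0$ to be chosen, set

$$
X_i=[0,R]^S,\quad f_i(x_i)=-c\,\mathbf 1^\top x_i\qquad(i\in\mathcal I),
$$

$$
X_j=[-R,R]^S,\quad f_j(x_j)=-\bar\mu\,\mathbf 1^\top x_j\qquad(j\notin\mathcal I).
$$

Some node lies outside $\mathcal I$, so Assumption 2.1 holds. The dual function is

$$-R\sum_{s=1}^S\Big(|\mathcal I|\max\{c-\mu_s,0\}+(N-|\mathcal I|)\,|\mu_s-\bar\mu|\Big),$$

and its only maximizer is $\bar\mu\mathbf 1$.

Suppose that $\|y(t)\|_\infty<R$ and that $y_{is}(t)\ne0$ for all $i\in\mathcal I$ and all $s$. Then $\mu_j=\bar\mu\mathbf 1$ and $\rho_j=0$ for $j\notin\mathcal I$. For $i\in\mathcal I$, the pair $(\mu_{is},\rho_{is})$ equals $(M,-y_{is})$ if $y_{is}<0$, and $(c,0)$ if $y_{is}>0$. Hence each of the $n$ variables

$$
w_{is}:=-\frac{y_{is}}{|\mathcal N_i|(M-c)},\qquad i\in\mathcal I,\quad 1\le s\le S,
$$

follows (11). All multipliers are positive, so by (5) the iterate is infeasible exactly when some $w_{is}(t)>0$.

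It remains to secure the two suppositions. The linear map $y\mapsto w$ sends $Y$ onto $\mathbb R^n$, so some nonempty bounded open set $O\subset Y$ is mapped into the set $U$ of Lemma 4.2. Only countably many initial values make a solution of (11) hit zero. We remove the corresponding null set from $O$.

Solutions of (11) satisfy $|w(t)|\le\max\{|w(0)|,\alpha_0\}$. Moreover, for $j\notin\mathcal I$, the update conserves $y_j+\sum_{i\in\mathcal N_j\cap\mathcal I}y_i/|\mathcal N_i|$. These two facts bound $\|y(t)\|_\infty$ on $O$ by a constant independent of $R$. For $R$ above this constant, both suppositions hold for all $t$ by induction, and Lemma 4.2 gives the claims. □

### 4.3 Threshold

The preceding lemmas combine into our main theorem.

**Theorem 4.4.** *Let $N\ge2$, $S\ge1$ and $M>\bar\mu$.*

1. *For every problem, connected graph and initialization,*
$$\nu\le\min\Big\{1,\ \frac{(N-1)S\,\bar\mu}{M}\Big\}.\tag{13}$$
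*If $M>(N-1)S\bar\mu$, there is a set of times of lower density at least $1-(N-1)S\bar\mu/M$ along which $x(t)$ is feasible and $f(x(t))\to f^\star$.*

2. *For fixed $N$, $S$, $M$, $\bar\mu>0$ and step-size, the supremum of $\nu$ equals the right-hand side of (13). This remains true for linear programs with a unique optimal multiplier on the star graph.*

3. *If $M<(N-1)S\bar\mu$, there is such a linear program for which $x(t)$ is infeasible for every $t\ge0$, on a set of initializations of positive measure.*

*Proof.* Bound (13) is trivial if $M\le S\bar\mu$. Otherwise, Lemma 4.1 bounds the upper density of the times that are not quiet. At quiet times $x(t)$ is feasible and $f(x(t))=J(t)$, which tends to $f^\star$ by Lemma 2.3. This proves 1.

For 2 and 3, apply Lemma 4.3 to the leaves of the star, so that $n=(N-1)S$. As $c\downarrow0$, the ratio $\theta$ increases continuously to $\bar\mu/M$. Quadratic irrationals are dense, so $n\theta$ can be made arbitrarily close to $(N-1)S\bar\mu/M$. □

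**Remark 4.5.** On any bipartite graph one can take $|\mathcal I|\ge N/2$, so the threshold is sharp there within a factor of two. The instances of Lemma 4.3 are tuned. For $S=1$ tuning is unnecessary: on the path, Corollary 3.5 reaches the same threshold $(N-1)\bar\mu$ with an open set of problems and all initializations. □

### 4.4 Increasing Penalty

By Proposition 3.3, no constant penalty makes the firing frequency zero in general. An increasing penalty does, and it requires no bound on $\bar\mu$.

**Theorem 4.6.** *Replace $M$ in (2) by $M(t)=M_0(t+1)^\eta$, with any $M_0>0$ and $0<\eta<2a-1$. Then only $O(T^{1-\eta})$ of the first $T$ iterations fail to be quiet. Moreover, there is a set of times of density one along which $x(t)$ is feasible and $f(x(t))\to f^\star$.*

*Proof.* Let $\hat x\in X_1\times\dots\times X_N$ and $\zeta\ge0$ satisfy $\sum_ig_i(\hat x_i)\preceq-N\zeta\mathbf 1$. Define $\hat y\in Y$ by $\hat y_i:=g_i(\hat x_i)-\frac1N\sum_jg_j(\hat x_j)$. Since $g_i(\hat x_i)\preceq\hat y_i-\zeta\mathbf 1$,

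$$
J(t)=\sum_i\big(q_i(\mu_i(t))-\mu_i(t)^\top y_i(t)\big)\le f(\hat x)+\mu(t)^\top(\hat y-y(t))-\zeta\|\mu(t)\|_1 .
$$

Let $V(t):=(y(t)-\hat y)^\top L^\dagger(y(t)-\hat y)$. Expanding with (3), and using $\mu^\top L\mu\le\|L\|M(t)\|\mu\|_1$, we obtain

$$
V(t+1)\le V(t)-2\alpha(t)\big(J(t)-f(\hat x)\big)-\alpha(t)\big(2\zeta-\|L\|\alpha(t)M(t)\big)\|\mu(t)\|_1. \tag{14}
$$

First take $\hat x=\bar x$ and $\zeta>0$. The sequence $J(t)\ge f(x(t))$ is bounded below, and $\alpha(t)M(t)\to0$. So, for some constant $C$ and all large $t$,

$$
\zeta\alpha(t)\|\mu(t)\|_1\le V(t)-V(t+1)+C\alpha(t). \tag{15}
$$

Let $B_k:=\{t:2^k\le t+1<2^{k+1}\}$ and $A_k:=\sum_{t\in B_k}\alpha(t)\|\mu(t)\|_1$. Summing (15) from a fixed time to the end of $B_k$ gives $A_k=O(k2^{k(1-a)})$. Since $1+\eta-2a<0$, it follows that

$$\sum_t\alpha(t)^2M(t)\|\mu(t)\|_1<\infty .$$

Next use (14) with $\hat x$ optimal and $\zeta=0$. As soon as $M(t)\ge\bar\mu$, we have $J(t)\ge f^\star$. Hence $y(t)$ is bounded and $\sum_t\alpha(t)|J(t)-f^\star|<\infty$.

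Since $y(t)$ is bounded, summing (15) over $B_k$ alone gives $A_k=O(2^{k(1-a)})$. By (4), each time in $B_k$ that is not quiet contributes at least $\alpha(t)M(t)$ to $A_k$, and this quantity is of order $2^{k(\eta-a)}$. So $B_k$ contains $O(2^{k(1-\eta)})$ such times. Summing over $k$ proves the first claim.

Finally, Kronecker's lemma gives $\frac1T\sum_{t<T}|J(t)-f^\star|\to0$. Hence $J(t)\to f^\star$ along a set of density one. Its intersection with the quiet times is the required set. □

**Remark 4.7.** The agents can recognize a quiet time with a delay of $N-1$ rounds, by flooding one bit for each iteration. In the setting of Theorem 4.4(1), storing the latest recognized quiet iterate gives an output that is feasible from some time on and converges in cost. No tightening is needed. □

## 5. Numerical Example

Consider three agents on the path $1-2-3$ and the problem

$$
\min\ -10x_1-2x_2-x_3\qquad\text{subj. to}\quad x\in[0,2]^3,\quad x_1+x_2+x_3\le1,
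$$

with ties resolved as in Assumption 3.1. Here $x^\star=(1,0,0)$ and $\mu^\star=10$, so RSDD converges for every $M>10$. By (7), agents 2 and 3 fire with frequencies $8/(M-2)$ and $9/(M-1)$.

In Proposition 3.4 we have $r=1$, $D=2$, $\beta_2=7$ and $\beta_3=1$. Thus, for $10<M<17$, all late iterates are infeasible, whatever the initialization. For $M>20$, Theorem 4.4 guarantees that a fraction at least $1-20/M$ of the iterates is feasible. Even at $M=1200$, the two firing frequencies show that $\nu$ lies between $0.75\%$ and $1.42\%$.

## 6. Conclusions

In this paper we have shown that RSDD has two penalty thresholds: it converges above $\bar\mu$, while feasible iterates are guaranteed above $(N-1)S\bar\mu$ and can be absent below that value. We have computed the worst-case infeasibility frequency exactly, and shown that an increasing penalty drives it to zero. The exact threshold for a prescribed graph is determined here for stars, and for paths with one constraint. For general graphs it remains open.
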